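# StableMDS Revisited: A Mean–Variance Proof of Stability and Convergence for Weighted Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Multidimensional Scaling (WMDS) embeds data by minimizing a non-convex, non-smooth stress function. StableMDS (Fang et al., 2025) does so one point at a time. Its main guarantee is that the stress never increases and that each point becomes $\epsilon$-stationary within $\mathcal O(1/\epsilon^2)$ iterations. The original proof analyzes the spectrum of a Hessian, and the alternatives in the literature construct and minimize a surrogate objective. We prove the guarantee, with the same constants, from one triangle inequality, the identity "variance equals second moment minus squared mean", and the pigeonhole principle. The proof also covers points that cross or coincide. Furthermore, we show that the full gradient obeys the same rate in expectation under shuffling, whereas in a fixed order it can stay bounded away from zero.

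## 1 Introduction

Many tasks in dimensionality reduction, graph drawing and sensor localization ask for points whose distances match prescribed values. In WMDS, the input consists of symmetric distances $d_{ij}\ge0$ and symmetric weights $w_{ij}\ge0$. The output is a configuration $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]^\top\in\mathbb R^{n\times p}$ with small *stress*

$$S(\mathbf Y):=\sum_{i<j}w_{ij}\big(\|\mathbf y_i-\mathbf y_j\|-d_{ij}\big)^2 .$$

StableMDS visits the points in turn and gives $\mathbf y_i$ a gradient step of size $1/(2\sum_{j\ne i}w_{ij})$. The main result of Fang et al. (2025), their Propositions 2 and 3, has two parts. The first is **stability**: no update increases $S$. The second is **convergence**: for each $i$, the partial gradient in $\mathbf y_i$ reaches norm at most $\epsilon$ within $\mathcal O(1/\epsilon^2)$ iterations.

Three routes lead to results of this kind: (i) Hessian bounds, (ii) majorization, and (iii) auxiliary variables. Each builds a quadratic upper model of the stress and then determines how far the update lowers that model.

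For StableMDS, the two stress values can be compared directly. Give each pair containing the moving point a residual vector. The old stress of these pairs is the second moment of the residuals, the step subtracts their mean, and the new stress is at most their variance. This paper contributes the following:

- We prove both parts of the guarantee in a few lines (Theorem 1), for every dimension, initialization and update order. The proof uses no Taylor expansion, convexity or minimization, and cites no earlier result.
- We determine when the guarantee extends to the full gradient. It does under shuffling (Proposition 1), and can fail in a fixed order (Proposition 3). We also treat the numerical safeguard in the published pseudocode (Proposition 2). Theorem 1 depends on none of these additions.

## 2 Background & Related Work

### 2.1 Preliminaries

The norm $\|\cdot\|$ is Euclidean. Put $\omega_i:=\sum_{j\ne i}w_{ij}$, which must be positive for the step size to be defined, and $\omega_{\max}:=\max_i\omega_i$. The *residual* of a pair and the *mean residual* of a point are

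$$\mathbf r_{ij}:=(\mathbf y_i-\mathbf y_j)\Big(1-\frac{d_{ij}}{\|\mathbf y_i-\mathbf y_j\|}\Big),\qquad \mathbf m_i:=\frac1{\omega_i}\sum_{j\ne i}w_{ij}\mathbf r_{ij}. \tag{1}$$

If $\mathbf y_i=\mathbf y_j$, we set $\mathbf r_{ij}:=\mathbf 0$, which is the value that Algorithm 1 of Fang et al. produces.

We write $\nabla_iS:=2\omega_i\mathbf m_i$. This is the partial gradient $\partial S/\partial\mathbf y_i$ whenever $\mathbf y_i$ differs from the other points, as Fang et al. assume, and is a convention otherwise. We also write $\|\nabla S\|^2:=\sum_i\|\nabla_iS\|^2$.

An *update* of point $i$ leaves the other points fixed and performs

$$\mathbf y_i\ \leftarrow\ \mathbf y_i-\frac1{2\omega_i}\nabla_iS=\mathbf y_i-\mathbf m_i. \tag{2}$$

This is the rule that Fang et al. analyze (their Equation (4)). An *iteration* updates every point once, in any order, at cost $\mathcal O(n^2p)$. We let $\mathbf Y^{(t)}$ be the configuration after $t$ updates, and put $\Delta:=S(\mathbf Y^{(0)})-\inf S$.

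### 2.2 Hessian Bounds

Fang et al. differentiate each pair term twice and find the eigenvalues of the resulting rank-one perturbation of a scalar matrix. This bounds the block Hessian by $L\mathbf I$, where $L=2\omega_i$. A second-order mean value theorem then gives the Descent Lemma, from which they obtain a decrease of $\|\nabla_iS\|^2/(2L)$ per update and the iteration bound $2L\Delta/\epsilon^2$.

That argument needs two derivatives along the whole step. As written, it therefore omits steps in which one point passes through another. Every step of the example in Section 4.1 is of this kind.

### 2.3 Stress Majorization

De Leeuw (1977) expands the stress and bounds its concave part by the Cauchy–Schwarz inequality. The result is a quadratic surrogate that touches the stress at the current configuration. Gansner et al. (2004) minimize this surrogate over a single point. Their *localized* update is exactly (2), so its monotonicity goes back to them; see also Börsig et al. (2020).

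With unit weights and only one movable point, (2) is the fixed-point method of Beck et al. (2008), whose analysis Jyothi and Babu (2020) shortened by majorization. More generally, subtracting a convex function preserves a quadratic upper bound. Maskan et al. (2024) use this fact to obtain rates for randomly selected blocks.

### 2.4 Auxiliary Variables

Soares et al. (2014) express each pair term as a squared distance to a sphere and treat the point on the sphere as an additional variable. Gur et al. (2020) use a variable in the unit ball, and obtain sufficient decrease from strong convexity of the block subproblems. In the sphere picture, (2) is a weighted step of averaged projections (Lewis et al., 2009; Luke et al., 2019).

Our proof is closest to these works and owes the sphere picture to them. Its triangle inequality, once squared and expanded, is De Leeuw's Cauchy–Schwarz bound. What we contribute is the shorter derivation of the full guarantee, since the underlying inequality is classical.

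## 3 Methodology

We first state the guarantee with explicit constants.

**Theorem 1.** *For every initial configuration and every choice of update orders, the following hold.*

**(a)** *If $\mathbf Y^{(t+1)}$ arises from $\mathbf Y^{(t)}$ by updating point $i$, then*

$$S(\mathbf Y^{(t+1)})\le S(\mathbf Y^{(t)})-\frac{\|\nabla_iS(\mathbf Y^{(t)})\|^2}{4\omega_i}.$$

**(b)** *For every integer $T\ge1$, there is one iteration among the first $T$ in which every point $i$, just before its update, satisfies*

$$\|\nabla_iS\|^2\le\frac{4\omega_i\Delta}{T}.$$

Part (a) contains Proposition 2 of Fang et al. Part (b) gives $\|\nabla_iS\|\le\epsilon$ once $T\ge4\omega_i\Delta/\epsilon^2=2L\Delta/\epsilon^2$. This is their Proposition 3, with the constant from its proof.

### 3.1 Theoretical Foundation

The idea fits in one sentence: *an update replaces the second moment of the residuals by at most their variance.*

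*Proof of (a).* Only the pairs containing $i$ change. Drop the index $i$, put $\mathbf x_j:=\mathbf y_i-\mathbf y_j$, and let sums run over $j\neq i$. The update turns $\mathbf x_j$ into $\mathbf x_j-\mathbf m$.

Suppose first that no $\mathbf x_j$ vanishes. By (1), $\|\mathbf x_j-\mathbf r_j\|=d_j$ and $\|\mathbf r_j\|^2=(\|\mathbf x_j\|-d_j)^2$. The triangle inequality, followed by $\sum_jw_j\mathbf r_j=\omega\mathbf m$, gives

$$\underbrace{\sum_jw_j\big(\|\mathbf x_j-\mathbf m\|-\|\mathbf x_j-\mathbf r_j\|\big)^2}_{\text{new stress of these pairs}}\ \le\ \sum_jw_j\|\mathbf r_j-\mathbf m\|^2\ =\ \underbrace{\sum_jw_j\|\mathbf r_j\|^2}_{\text{old stress of these pairs}}-\ \omega\|\mathbf m\|^2. \tag{3}$$

This is (a), because $\omega\|\mathbf m\|^2=\|\nabla_iS\|^2/(4\omega)$.

If some $\mathbf x_j=\mathbf 0$, then $\mathbf r_j=\mathbf 0$. That pair has old squared error $\|\mathbf r_j\|^2+d_j^2$ and new squared error $(\|\mathbf m\|-d_j)^2\le\|\mathbf r_j-\mathbf m\|^2+d_j^2$. The extra $d_j^2$ cancels, and the conclusion is unchanged. □

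### 3.2 Convergence of StableMDS

*Proof of (b).* The first $T$ iterations lower $S$ by at most $\Delta$ in total, so one of them lowers it by at most $\Delta/T$. Since no update raises $S$, each update in that iteration also lowers it by at most $\Delta/T$. By (a), each of them has $\|\nabla_iS\|^2/(4\omega_i)\le\Delta/T$. □

This completes the proof of Theorem 1. Table 1 compares it with the routes of Section 2.

**Table 1: What each route needs in order to establish the decrease.**

| | Hessian bounds | Majorization | Auxiliary variables | This paper |
|---|---|---|---|---|
| Construction | Block Hessian | Surrogate function | Enlarged constrained problem | None beyond the residuals that the algorithm computes |
| Upper bound | Eigenvalues and Taylor's theorem | Expand, linearize the concave part, check tangency | Minimize over the added variables | Triangle inequality |
| Size of the decrease | Insert the step into the Descent Lemma | Identify the minimizer and evaluate the gap | Block optimality and strong convexity | Variance identity |

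The constant in (a) is optimal, since equality holds when there are just two distinct points. Other step sizes need no new argument. For the step $-\theta\mathbf m$, the last term of (3) becomes $\theta(2-\theta)\omega\|\mathbf m\|^2$, which covers all step sizes in $(0,2/L)$.

### 3.3 Shuffled and Safeguarded StableMDS

Algorithm 1 of Fang et al. has two further features, optional shuffling and a numerical safeguard. The two propositions below address them and are proved in the Supplementary Materials.

Theorem 1(b), like the original result, measures different points at different moments. With shuffling, the usual averaging argument for randomized coordinate methods (Nesterov, 2012; Maskan et al., 2024) controls them all in a single configuration.

**Proposition 1.** *Suppose that the iterations use independent, uniformly random orders. Then*

$$\mathbb E\sum_{k\ge0}\|\nabla S(\mathbf Y^{(nk)})\|^2\le4n\,\omega_{\max}\Delta .$$

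*Hence the expected number of iterations until $\|\nabla S\|\le\epsilon$ is at most $4n\,\omega_{\max}\Delta/\epsilon^2$. Almost surely, $\nabla S(\mathbf Y^{(nk)})\to\mathbf 0$, and every accumulation point of $(\mathbf Y^{(nk)})_k$ with distinct rows is stationary.*

The safeguard replaces the denominator $\|\mathbf y_i-\mathbf y_j\|$ in (1) by $\max(\delta,\|\mathbf y_i-\mathbf y_j\|)$ for a small $\delta>0$. The original analysis leaves it out, and Section 4.2 shows that it can raise $S$. It preserves the guarantees for the nearby function

$$S_\delta(\mathbf Y):=S(\mathbf Y)-\frac1\delta\sum_{i<j}w_{ij}d_{ij}\max\big(0,\ \delta-\|\mathbf y_i-\mathbf y_j\|\big)^2 .$$

Clearly $0\le S-S_\delta\le\delta\sum_{i<j}w_{ij}d_{ij}$, and $S_\delta=S$ when all points are at least $\delta$ apart.

**Proposition 2.** *The function $S_\delta$ is continuously differentiable. The safeguarded algorithm satisfies Theorem 1 and Proposition 1 with $S$ replaced by $S_\delta$ throughout, including in $\Delta$.*

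## 4 Examples

Two exact computations show the limits of these guarantees.

### 4.1 Convergence Behavior in a Fixed Order

Fang et al. describe their result informally as convergence to a stationary point. Their Proposition 3 asserts less, because it treats each point separately. For the rule (2) in a fixed order, the stronger statement is false.

**Proposition 3.** *Let $n=4$ and $p=1$. Set $d_{13}=d_{24}=\frac12$, set the other distances to $1$, and use the Kamada–Kawai weights $w_{ij}=d_{ij}^{-2}$. Start from*

$$\mathbf Y^{(0)}=\big[-\tfrac32,\ \tfrac54,\ -\tfrac98,\ \tfrac{17}{16}\big]^\top$$

*and apply (2) in the cyclic order $1,2,3,4$. Then every iterate has four distinct points, and $\max_i\|\nabla_iS(\mathbf Y^{(t)})\|>6$ for all $t$. The iterates converge to $[-1,1,-1,1]^\top$, which is not stationary.*

Points 1 and 3 jump over each other forever with shrinking steps, as do points 2 and 4. Each jump reverses the repulsion within the pair. A point is thus nearly in balance when its turn comes, while its partner is far from balance. Supplement C gives the computation.

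Placing the points on a line gives the same example in every dimension. It does not conflict with the convergence theorem of Gur et al. (2020), whose method refreshes the pair directions only once per sweep.

### 4.2 Effect of the Safeguard

Let $n=3$ and $p=1$, with all weights and distances equal to $1$. Take $0<\delta<\frac12$, $x:=\delta-\delta^2$ and $\mathbf Y=[x,\ 0,\ 2x-2]^\top$.

The safeguarded residuals of point 1 are $x-1+\delta$ and $1-x$, so it moves to $x-\delta/2>0$. Its two stress terms sum to $2(1-x)^2$ before the update, and afterwards to

$$\big(x-1-\tfrac\delta2\big)^2+\big(1-x-\tfrac\delta2\big)^2=2(1-x)^2+\tfrac{\delta^2}2 .$$

Thus Proposition 2 would be false with $S$ in place of $S_\delta$.

## 5 Conclusion

We derived the stability and the $\mathcal O(1/\epsilon^2)$ rate of StableMDS from the single chain (3). The derivation keeps the original constants and needs no smoothness along the path of the moving point. Under shuffling, the rate extends to the full gradient in expectation. In a fixed order it need not, which gives a theoretical reason to enable shuffling.

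# Supplementary Materials

## A Proof of Proposition 1

*Proof.* Put $\mathbf Z_k:=\mathbf Y^{(nk)}$. The first index of iteration $k+1$ is uniform and independent of $\mathbf Z_k$, and the later updates do not raise $S$. Theorem 1(a) therefore gives

$$\mathbb E\big[S(\mathbf Z_k)-S(\mathbf Z_{k+1})\big]\ \ge\ \frac1n\sum_{i=1}^n\frac{\mathbb E\|\nabla_iS(\mathbf Z_k)\|^2}{4\omega_i}\ \ge\ \frac{\mathbb E\|\nabla S(\mathbf Z_k)\|^2}{4n\,\omega_{\max}} .$$

Summing over $k$ proves the displayed bound.

Let $\tau$ be the first $k$ with $\|\nabla S(\mathbf Z_k)\|\le\epsilon$. Then $\tau\epsilon^2\le\sum_k\|\nabla S(\mathbf Z_k)\|^2$, which gives the bound on $\mathbb E\tau$. The series has finite expectation, so its terms tend to zero almost surely. The last claim follows because $\nabla S$ is continuous at every configuration with distinct rows. □

## B Proof of Proposition 2

*Proof.* We use the standard Huber smoothing of the norm (see Nesterov, 2005):

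$$h(\mathbf x):=\max_{\|\mathbf u\|\le1}\Big\{\mathbf u^\top\mathbf x+\frac\delta2\big(1-\|\mathbf u\|^2\big)\Big\}.$$

Completing the square shows that the maximizer is the point of the unit ball nearest to $\mathbf x/\delta$, namely $\mathbf u(\mathbf x)=\mathbf x/\max(\delta,\|\mathbf x\|)$. Thus $h(\mathbf x)=\|\mathbf x\|$ for $\|\mathbf x\|\ge\delta$, and $h(\mathbf x)=(\|\mathbf x\|^2+\delta^2)/(2\delta)$ otherwise. These formulas show that $h$ has the continuous gradient $\mathbf u$ and that

$$S_\delta(\mathbf Y)=\sum_{i<j}w_{ij}\,\phi_{ij}(\mathbf y_i-\mathbf y_j),\qquad \phi_{ij}(\mathbf x):=\|\mathbf x\|^2-2d_{ij}h(\mathbf x)+d_{ij}^2 .$$

Fix $i$ and use the notation of Section 3.1. The safeguarded residuals are $\mathbf r_j=\mathbf x_j-d_j\mathbf u(\mathbf x_j)$, so their mean $\mathbf m$ satisfies $\nabla_iS_\delta=2\omega\mathbf m$.

Inserting $\mathbf u(\mathbf x_j)$ into the maximum that defines $h(\mathbf x_j-\mathbf m)$ gives $h(\mathbf x_j-\mathbf m)\ge h(\mathbf x_j)-\mathbf u(\mathbf x_j)^\top\mathbf m$. The update therefore changes $S_\delta$ by

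$$\sum_jw_j\big(\phi_{ij}(\mathbf x_j-\mathbf m)-\phi_{ij}(\mathbf x_j)\big)\le\sum_jw_j\big(\|\mathbf m\|^2-2\mathbf r_j^\top\mathbf m\big)=-\omega\|\mathbf m\|^2 .$$

This is Theorem 1(a) for $S_\delta$. Since $S_\delta$ is bounded below, the proofs in Section 3.2 and Supplement A apply unchanged. □

## C Proof of Proposition 3

*Proof.* Every $\omega_i$ equals $6$. On the line, $r_{ij}=y_i-y_j-d_{ij}\operatorname{sign}(y_i-y_j)$. Define $a_k:=(-1)^k(1+2^{-k})$ for $k\ge1$. These numbers are pairwise distinct.

**Step 1: The trajectory.** We claim that just before the $k$-th update the positions are $a_k,\dots,a_{k+3}$, where $a_\ell$ belongs to the point whose index is congruent to $\ell$ modulo 4. This holds for $k=1$.

Assume it for $k$ and put $q:=2^{-k}$. The update commutes with reflection, so we may multiply all positions by $(-1)^k$. They become

$$1+q,\qquad -1-\tfrac q2,\qquad 1+\tfrac q4,\qquad -1-\tfrac q8 .$$

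The first of these is the moving point. The third is its partner, with weight $4$ and target distance $\frac12$. The mean residual of the moving point is

$$\frac16\Big[\big(1+\tfrac{3q}2\big)+4\big(\tfrac{3q}4-\tfrac12\big)+\big(1+\tfrac{9q}8\big)\Big]=\frac{15q}{16}.$$

It therefore moves to $1+q/16$, which is $a_{k+4}$ once the reflection is undone. This proves the claim.

**Step 2: The gradient.** In the same reflected configuration, before the update, the partial gradient of the partner is

$$2\Big[4\big(\tfrac12-\tfrac{3q}4\big)+\big(1+\tfrac{3q}4\big)+\big(1+\tfrac{3q}8\big)\Big]=8-\frac{15q}4 .$$

This exceeds $6$, because $q\le\frac12$.

**Step 3: The limit.** By Step 1, the iterates converge to $\bar{\mathbf Y}=[-1,1,-1,1]^\top$. For $c>0$,

$$S(c\bar{\mathbf Y})=2+4(2c-1)^2 .$$

The derivative at $c=1$ is $16$. Hence $S$ has a nonzero two-sided directional derivative at $\bar{\mathbf Y}$, and $\bar{\mathbf Y}$ is not stationary. □
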